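\documentclass{ws-rmta}

\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Quantum Interpolating Ensemble: Correlation Inequalities and Entanglement Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The quantum interpolating ensemble of Wei and Witte deforms the Bures-Hall ensemble ($\theta=1$) into the Hilbert-Schmidt ensemble ($\theta=2$) in order to tune the entanglement of a random bipartite state. We prove that it orders the states themselves. Let $a$ be the exponent of the determinant in its density, and put $\alpha=2(a+1)/\theta-1$. In every dimension, for $1\leq\theta\leq2$ and $\alpha\geq0$, the entanglement spectrum decreases stochastically in the majorization order as $\theta$ or $\alpha$ increases. A known random state with larger parameters can therefore be converted with certainty, by local operations and classical communication, into a random state with smaller ones, and every Schur-concave entropy is monotone in distribution. The line $\alpha=0$ joins the two classical ensembles with equal subsystem dimensions. At fixed $a$, monotonicity in $\theta$ fails in general. The proof rests on a correlation inequality valid for all $\theta\geq1$ and $a>-1$: any two Schur-concave functions of the spectrum have non-negative covariance. This inequality also shows that Hilbert-Schmidt states convert into Bures-Hall states for arbitrary subsystem dimensions, and that the Bures measure is the most mixed of all measures induced by monotone metrics of finite volume.
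\end{abstract}

\keywords{quantum entanglement; majorization; correlation inequality; random matrix theory; interpolating ensemble.}

\ccode{Mathematics Subject Classification 2020: 81P40, 60B20, 60E15, 15B52}

\section{Introduction and Ordering of Random States}\label{sec:intro}
The entanglement of a pure state in $\mathcal{H}_m\otimes\mathcal{H}_n$, $2\leq m\leq n$, is determined by the eigenvalues of its reduced density matrix. A model of generic entanglement is thus a probability measure on the simplex
\begin{equation}
\Lambda=\Big\{\lambda_1\geq\dots\geq\lambda_m\geq0,~~\sum_{i=1}^m\lambda_i=1\Big\}.
\end{equation}
The two standard models are the Hilbert-Schmidt ensemble, which comes from a Haar-distributed pure state, and the Bures-Hall ensemble~\cite{BZ17}. Their average von Neumann entropies are known exactly~\cite{Page93,SK19,Wei20}, and Sarkar and Kumar~\cite{SK19} observed that the Bures-Hall states are the less entangled on average. A similar comparison with the Bogoliubov-Kubo-Mori ensemble was made asymptotically by Miller~\cite{Miller}, and by evaluating exact finite-size formulas by Sohail and Wei~\cite{SW26}.

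To make the amount of entanglement adjustable, Wei and Witte~\cite{WW} introduced the quantum interpolating ensemble
\begin{equation}\label{eq:QI}
f(\bm\lambda)\propto\delta\Big(1-\sum_{i=1}^m\lambda_i\Big)\prod_{1\leq i<j\leq m}\frac{\lambda_i-\lambda_j}{\lambda_i+\lambda_j}\big(\lambda_i^\theta-\lambda_j^\theta\big)\prod_{i=1}^m\lambda_i^a,
\end{equation}
with $\theta>0$ and $a>-1$, a fixed-trace version of a model of Forrester and Li~\cite{FL19}. Their kernel formulas and moment relations involve the parameters
\begin{equation}
\alpha=\frac{2(a+1)}{\theta}-1,\qquad d=\frac{\theta m(m+\alpha)}{2},
\end{equation}
and we write $\PP_{m,\theta,\alpha}$ for the law~(\ref{eq:QI}). The classical ensembles are
\begin{equation}
\PP^{\rm BH}_{m,n}=\PP_{m,1,2(n-m)},\qquad \PP^{\rm HS}_{m,n}=\PP_{m,2,n-m}.
\end{equation}
For $n=m$ these are the volume measures of the Bures and Hilbert-Schmidt metrics, and both have $\alpha=0$. Wei and Witte asked whether the entropies interpolate along with the ensemble. They expressed the average purity and von Neumann entropy as alternating finite sums, and their plots of these sums suggested monotonicity in the parameters.

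Entanglement as a resource is not captured by any one entropy. Put $s_k=\lambda_1+\dots+\lambda_k$, and write $\bm\lambda'\prec\bm\lambda$ if $s_k'\leq s_k$ for all $k$, padding with zeros if the lengths differ. A function is Schur-convex if it is non-decreasing in this majorization order, and Schur-concave if it is non-increasing. By Nielsen's theorem~\cite{Nielsen99}, a pure state with spectrum $\bm\lambda'$ can be converted with certainty into one with spectrum $\bm\lambda$ by local operations and classical communication (LOCC) if and only if $\bm\lambda'\prec\bm\lambda$. For two ensembles we accordingly write
\begin{equation}\label{eq:arrow}
\PP'\longrightarrow\PP
\end{equation}
if there is a coupling of $\bm\lambda'\sim\PP'$ and $\bm\lambda\sim\PP$ with $\bm\lambda'\prec\bm\lambda$ almost surely. Two parties who hold a sample from $\PP'$, and know which state it is, can then turn it into a sample from $\PP$ with no chance of failure. Call a Borel set $U\subset\Lambda$ an upper set if $\one_U$ is Schur-convex. By Strassen's theorem, (\ref{eq:arrow}) holds if and only if $\PP'(U)\leq\PP(U)$ for all upper sets. The relation is transitive and is preserved by weak limits~\cite{KKO77}.

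Our main result, Theorem~\ref{t:main}, is that
\begin{equation}
\PP_{m',\theta',\alpha'}\longrightarrow\PP_{m,\theta,\alpha}\qquad\text{if}\quad m\leq m',\quad 1\leq\theta\leq\theta'\leq2,\quad 0\leq\alpha\leq\alpha'.
\end{equation}
For equal subsystem dimensions this answers the question of~\cite{WW} for every $m$, for every Schur-concave entropy, and for its entire distribution. For $n>m$ we prove that $\PP^{\rm HS}_{m,n}\longrightarrow\PP^{\rm BH}_{m,n}$. These two ensembles have different values of $\alpha$, and we prove monotonicity along the straight path between them only for $m\leq20$.

Earlier work on majorization of random spectra concerns independent samples, which are typically incomparable in high dimension~\cite{CFFG20,JKM24}. Correlation and comparison results for eigenvalues have mostly used the coordinatewise order~\cite{PO80,Sniady02,Matsuda}, under which distinct spectra of equal trace are never comparable. Association with respect to cone orders has been studied in statistics for normal and multinomial vectors~\cite{CS96}. We follow the strategy of Holley~\cite{Holley74} and Herbst and Pitt~\cite{HP91}, who obtain inequalities of FKG type~\cite{FKG71} from order-preserving dynamics. Such an inequality does not by itself give monotonicity in $\theta$, since the likelihood ratio in $\theta$ need not be monotone when $m$ is large. The second half of the proof repairs the likelihood ratio on a set of atypical spectra and controls the cost of the repair.

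The correlation inequality and the estimate of the $\theta$-derivative are established in Section~\ref{sec:corr}. Their consequences for entanglement are derived in Section~\ref{sec:app}.

\section{Correlation Inequalities for the $\theta$-deformed Ensemble}\label{sec:corr}
In this section $\PP=\PP_{m,\theta,\alpha}$. Besides the partial sums $\bm s=(s_1,\dots,s_{m-1})$, we use as coordinates the logarithmic gaps $\bm g\in(0,\infty)^{m-1}$. We set
\begin{equation}
g_k=\ln\frac{\lambda_k}{\lambda_{k+1}},\qquad \partial_k=\frac{\partial}{\partial g_k},\qquad u_{ij}=\ln\frac{\lambda_i}{\lambda_j},\qquad Y=-\sum_{i=1}^m\ln\lambda_i.
\end{equation}
Then $u_{ij}=g_i+\dots+g_{j-1}$ for $i<j$, and
\begin{equation}\label{eq:der}
\partial_k\ln\lambda_i=\one_{i\leq k}-s_k,\qquad \partial_ks_l=s_{\min(k,l)}-s_ks_l=:A_{kl},\qquad \partial_kY=ms_k-k.
\end{equation}
A function is called \emph{gap-increasing} if it is non-decreasing in each $g_k$. Since $A_{kl}\geq0$, every Schur-convex function is gap-increasing.

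The Jacobian is $\det(A_{kl})=\prod_i\lambda_i$, so $\bm g$ has the density
\begin{equation}\label{eq:pi}
\pi(\bm g)\propto e^{-dY/m}\prod_{i<j}\tanh\frac{u_{ij}}{2}\,\sinh\frac{\theta u_{ij}}{2}.
\end{equation}
This density is log-concave, because $Y$ is convex in $\bm g$ while $\tanh$ and $\sinh$ are log-concave on $(0,\infty)$. By~(\ref{eq:QI}) it is at most a constant times $e^{-(a+1)\sum_k g_k}$, which justifies the differentiations under the integral sign below. The logarithmic derivative of the pair factor is
\begin{equation}\label{eq:phi}
\phi(u)=\frac1{\sinh u}+\frac\theta2\coth\frac{\theta u}{2}=\frac\theta2+\sum_{r=1}^\infty\Big(2e^{-(2r-1)u}+\theta e^{-r\theta u}\Big).
\end{equation}

\subsection{General $\theta\geq1$ case}
\begin{theorem}\label{t:corr}
Let $\theta\geq1$ and $a>-1$. If $\Phi$ is gap-increasing, $G$ is Schur-convex, and $\Phi$, $G$, $\Phi G$ are integrable, then
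\begin{equation}
\Cov(\Phi,G)\geq0.
\end{equation}
In particular, any two square-integrable Schur-concave functions have non-negative covariance.
\end{theorem}

\begin{proof}
By truncation we may take $\Phi$ and $G$ bounded. By averaging $\Phi$ over small positive translations of $\bm g$, we may also take it smooth with bounded derivatives $\partial_k\Phi\geq0$. It suffices to prove $\EE'[G]\geq\EE[G]$ for the probability measure $\PP'\propto e^{\Phi}\PP$. The theorem then follows on replacing $\Phi$ by $\epsilon\Phi$ and differentiating at $\epsilon=0$.

\emph{Step 1: the generator.} We use the coordinates $\bm s$ on the locally compact convex set $E=\{\bm\lambda\in\Lambda:\lambda_1>\dots>\lambda_m\geq0\}$. For $F_1,F_2\in C_c^\infty(E)$, put
\begin{equation}
\mathcal E(F_1,F_2)=\int\sum_{k,l}A_{kl}\frac{\partial F_1}{\partial s_k}\frac{\partial F_2}{\partial s_l}\dd\PP=\int\sum_k\frac{\partial F_1}{\partial s_k}\,\partial_kF_2\,\pi\dd\bm g.
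\end{equation}
As $\pi$ vanishes at $g_k=0$ and $g_k=\infty$, integration by parts gives $\mathcal E(F_1,F_2)=-\EE[F_2LF_1]$, where
\begin{equation}
L=\sum_{k,l}A_{kl}\frac{\partial^2}{\partial s_k\partial s_l}+\sum_kb_k\frac{\partial}{\partial s_k},\qquad b_k=\partial_k\ln\pi=\sum_{i\leq k<j}\phi(u_{ij})-d\Big(s_k-\frac km\Big).
\end{equation}
For $\PP'$ the drift is $b_k+\partial_k\Phi$, with $\partial_k\Phi$ set to zero on the null set $\{\lambda_m=0\}$.

By~(\ref{eq:phi}), $b_k$ is an affine function of $s_k$ plus a series, with positive coefficients, of terms
\begin{equation*}
\Big(\sum_{i\leq k}\lambda_i^{-\gamma}\Big)\Big(\sum_{j>k}\lambda_j^{\gamma}\Big),\qquad\gamma\geq1.
\end{equation*}
Here we have used $\theta\geq1$. In particular $b_k\in C^1(E)$. For $l\neq k$, the derivative $\partial/\partial s_l=\partial/\partial\lambda_l-\partial/\partial\lambda_{l+1}$ acts on only one of the two factors. Since $x^{-\gamma}$ and $x^\gamma$ are convex and $\lambda_l>\lambda_{l+1}$, it follows that
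\begin{equation}\label{eq:coop}
\frac{\partial b_k}{\partial s_l}\geq0,\qquad l\neq k.
\end{equation}

\emph{Step 2: the diffusions.} The closure of $\mathcal E$ is a regular, strongly local Dirichlet form on $L^2(E,\PP)$, so it defines a reversible diffusion on $E$~\cite{FOT}. To see that its lifetime is infinite, take a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The functions $\zeta_\epsilon=\prod_k\zeta((\lambda_k-\lambda_{k+1})/\epsilon)$ belong to $C_c^\infty(E)$, tend to $1$ as $\epsilon\to0$, and satisfy
\begin{equation*}
\mathcal E(\zeta_\epsilon,\zeta_\epsilon)\leq C\sum_k\EE\bigg[\frac{\lambda_k+\lambda_{k+1}}{(\lambda_k-\lambda_{k+1})^2}\one_{\lambda_k-\lambda_{k+1}\leq2\epsilon}\bigg].
\end{equation*}
The fraction is integrable, because its product with the $(k,k+1)$ factor of~(\ref{eq:QI}) is at most $\theta$. So the energies tend to zero, and the form is recurrent and hence conservative~\cite[Sec.~1.6]{FOT}.

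The matrix $(A_{kl})$ is positive definite on the connected interior of $E$. Thus only constants have zero energy, and the semigroup converges in $L^2$ to the mean. All of this applies equally to $\PP'$, whose density with respect to $\PP$ is bounded above and below.

\emph{Step 3: the coupling.} Let $\bm s(t)$ and $\bm s'(t)$ be the diffusions of $\PP$ and $\PP'$, both with initial law $\PP$. They solve the martingale problems of their generators. We realize the noise as in the Fleming-Viot flows of Dawson and Li~\cite{DL12}. With $\sigma(x)=\one_{[0,x]}-x\in L^2[0,1]$ one has $A_{kl}=\langle\sigma(s_k),\sigma(s_l)\rangle$. Martingale representation on an enlarged space therefore gives
\begin{align*}
\dd s_k&=b_k(\bm s)\dd t+\sqrt2\,\langle\sigma(s_k),\dd W\rangle,\\
\dd s'_k&=(b_k+\partial_k\Phi)(\bm s')\dd t+\sqrt2\,\langle\sigma(s'_k),\dd W\rangle,
\end{align*}
where $W$ is a cylindrical Brownian motion on $L^2[0,1]$. By the Yamada-Watanabe construction~\cite{Ondrejat04}, which makes the two solutions conditionally independent given the initial point and the noise, we may assume that they share both.

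The difference $\xi_k=s_k-s_k'$ has $\dd\langle\xi_k\rangle\leq2|\xi_k|\dd t$, so its local time at zero vanishes~\cite[Ch.~IX, Lemma~3.3]{RY}. Stop both processes when either leaves a given compact convex subset of $E$. On that subset, (\ref{eq:coop}) and the mean value theorem give
\begin{equation*}
\one_{\xi_k>0}\big(b_k(\bm s)-b_k(\bm s')-\partial_k\Phi(\bm s')\big)\leq C\sum_l(\xi_l)_+.
\end{equation*}
Tanaka's formula and Gronwall's lemma show that $\EE\sum_k(\xi_k)_+=0$ for the stopped processes. Such subsets exhaust $E$, so $s_k(t)\leq s_k'(t)$ for all $k$ and $t$. Consequently
\begin{equation*}
\EE[G]=\EE[G(\bm s(t))]\leq\EE[G(\bm s'(t))],
\end{equation*}
and the right-hand side tends to $\EE'[G]$ as $t\to\infty$.
\end{proof}

Taking $G=\one_U$ gives a criterion for conversion.
\begin{corollary}\label{c:tilt}
Let $\theta\geq1$ and $a>-1$, and let $\PP'=\Phi\,\PP$ be a probability measure. If $\Phi$ is gap-increasing, then $\PP\longrightarrow\PP'$. If $-\Phi$ is gap-increasing, then $\PP'\longrightarrow\PP$.
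\end{corollary}

We also need a lower bound on one covariance that is uniform over upper sets.
\begin{lemma}\label{l:iso}
Let $\theta\geq1$ and $\alpha\geq0$. For every upper set $U$,
\begin{equation}
\Cov(Y,\one_U)\geq\frac{2}{5d}\,\PP(U)\big(1-\PP(U)\big).
\end{equation}
\end{lemma}

\begin{proof}
We use the following theorem of Lov\'asz and Vempala~\cite{LV07}. If $\mu$ is a probability measure with a log-concave density on a convex body $K$, and $S_1,S_2,S_3$ is a measurable partition of $K$, then
\begin{equation*}
\mu(S_3)\geq\mu(S_1)\mu(S_2)\inf_{\bm g\in S_1,\,\bm g'\in S_2}\frac{|\bm g-\bm g'|\,|\bm p-\bm q|}{|\bm p-\bm g'|\,|\bm g-\bm q|}.
\end{equation*}
Here $[\bm p,\bm q]$ is the chord of $K$ on which the points lie in the order $\bm p,\bm g',\bm g,\bm q$.

Regard $U$ as a set of gap vectors and put $U_\epsilon=e^{-\epsilon}U\supset U$ for $\epsilon>0$. If $\bm g\in U$ and $\bm g'\notin U_\epsilon$, then $g_k>e^\epsilon g_k'$ for some $k$. For $K=[0,T]^{m-1}$ the above ratio is then at least $(g_k-g_k')/g_k'\geq\epsilon$. Applying the theorem to $\PP$ conditioned on $K$ and letting $T\to\infty$, we get
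\begin{equation*}
\PP(U_\epsilon)-\PP(U)\geq\epsilon\,\PP(U)\big(1-\PP(U_\epsilon)\big).
\end{equation*}
A change of variables shows that the derivative of $\PP(U_\epsilon)$ at $\epsilon=0$ is $\Cov(D,\one_U)$, where $D=-\sum_kg_k\partial_k\ln\pi$. Hence
\begin{equation}\label{eq:D}
\Cov(D,\one_U)\geq\PP(U)\big(1-\PP(U)\big).
\end{equation}

In terms of the von Neumann entropy $S_{\rm vN}=-\sum_i\lambda_i\ln\lambda_i$, one has
\begin{equation*}
D=\frac dmY-d\,S_{\rm vN}-\sum_{i<j}u_{ij}\phi(u_{ij}).
\end{equation*}
By~(\ref{eq:der}),
\begin{equation*}
-\partial_kS_{\rm vN}=\sum_{i\leq k<j}\lambda_i\lambda_ju_{ij}\leq\sum_{i\leq k<j}(\lambda_i-\lambda_j)=\partial_kY.
\end{equation*}
Moreover $-(u\phi(u))'\leq-(u/\sinh u)'\leq\tanh(u/2)\leq1-e^{-u}$, and
\begin{equation*}
\sum_{i\leq k<j}\Big(1-\frac{\lambda_j}{\lambda_i}\Big)\leq k(m-k)-(1-s_k)\frac{k^2}{s_k}=\frac{k}{s_k}\,\partial_kY\leq m\,\partial_kY.
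\end{equation*}
Since $d\geq m^2/2\geq m$, we find $\partial_kD\leq(d/m+d+m)\partial_kY\leq\frac52d\,\partial_kY$. The lemma follows from~(\ref{eq:D}) and Theorem~\ref{t:corr} with $\Phi=\frac52dY-D$.
\end{proof}

\subsection{The interpolation range $1\leq\theta\leq2$}
The goal of this subsection is the following differential inequality.
\begin{theorem}\label{t:der}
Let $m\geq2$, $1\leq\theta\leq2$ and $\alpha\geq0$. For every upper set $U$,
\begin{equation}
\frac{\partial}{\partial\theta}\PP_{m,\theta,\alpha}(U)\leq-\frac{\PP(U)\big(1-\PP(U)\big)}{1250\,d}.
\end{equation}
\end{theorem}

These assumptions on $m$, $\theta$, $\alpha$ are in force until the end of the section. Differentiating~(\ref{eq:pi}) gives
\begin{equation}\label{eq:H}
\frac{\partial}{\partial\theta}\PP(U)=-\frac12\Cov(H,\one_U),\qquad H=(m+\alpha)Y-\sum_{i<j}u_{ij}\coth\frac{\theta u_{ij}}2.
\end{equation}
The derivative of $u\coth(\theta u/2)$ is $1-\kappa(e^{-\theta u/2})$, where for $0<t<1$ we define
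\begin{equation}
\kappa(t)=\frac{2t^2(t^2-1-2\ln t)}{(1-t^2)^2},\qquad \chi_\theta(t)=t-\kappa\big(t^{\theta/2}\big).
\end{equation}
We first collect the properties of these two functions. For $0<t\leq0.3$, let
\begin{equation}
q(t)=\min\big(0.8,\;1.96(1-t)^2-0.8\big).
\end{equation}
This function is non-increasing, exceeds $0.16$, and equals $0.8$ for $t\leq0.09$.

\begin{lemma}\label{l:scalar}
The function $x\mapsto\kappa(e^{-x})$ is decreasing and convex on $(0,\infty)$. Moreover,
\begin{subequations}
\begin{align}
\chi_\theta(t)&\leq\min\big(t,(1-t)/12\big),&&0<t<1,\label{eq:c1}\\
\chi_\theta(t)&\leq-0.02\,t(1-t),&&1/4\leq t<1,\label{eq:c2}\\
\chi_\theta(t)&\leq\big(0.16\,q(t)-0.003\big)\sqrt{\theta t/2},&&0<t\leq0.3.\label{eq:c3}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
By partial fractions,
\begin{equation*}
\kappa(e^{-x})=2\int_0^\infty\frac{\xi}{\xi+e^{2x}}\frac{\dd\xi}{(1+\xi)^2}.
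\end{equation*}
This is twice the probability that $L_1+L_2>x$, where $L_1$ and $L_2$ are independent with the logistic density $1/(2\cosh^2x)$. The density of $L_1+L_2$ is even and log-concave. Hence $\kappa(e^{-x})$ is positive, decreasing, convex and log-concave for $x>0$, and $\kappa(1-)=1$. In particular $\chi_\theta\leq\chi_2\leq t$.

For $t\leq1/36$ we have $\kappa(t)\geq2t^2(2\ln36-1)\geq12t^2$, and $12t^2=2t^{3/2}$ at $t=1/36$. Also
\begin{equation*}
\kappa(1/4)=\frac{32}{225}\Big(\ln16-\frac{15}{16}\Big)>0.26>4^{-0.98}.
\end{equation*}
Log-concavity now gives $\kappa(t)\geq2t^{3/2}$ on $[1/36,1/4]$, and $\kappa(t)\geq t^{0.98}\geq t+0.02\,t(1-t)$ on $[1/4,1)$. The latter bound is~(\ref{eq:c2}). With $y=\sqrt t$, the former bounds read
\begin{equation}\label{eq:chi2}
\frac{\chi_2(t)}{y}\leq\begin{cases}y-12y^3\leq1/9,&0<y\leq1/6,\\ y-2y^2\leq1/8,&1/6\leq y\leq1/2.\end{cases}
\end{equation}
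Thus $\chi_2\leq1/16$ on $(0,1/4]$, which gives~(\ref{eq:c1}).

Next we prove~(\ref{eq:c3}) for $\theta=2$ and $t\leq1/4$. If $q(t)=0.8$, it is the bound $\chi_2\leq y/8$. Otherwise $y>1/6$ and
\begin{equation*}
0.16\,q(t)-0.003-(y-2y^2)\geq1.3728y^2-y+0.1826>0,
\end{equation*}
as the discriminant is negative.

For general $\theta$ and $t\leq0.3$, put $t'=t^{\theta/2}\geq t$. If $t'\geq1/4$, then $\chi_\theta(t)\leq t-t'\leq0$. If $t'<1/4$, then
\begin{equation*}
\chi_\theta(t)\leq\frac t{t'}\chi_2(t')\leq\big(0.16\,q(t)-0.003\big)\sqrt t\,\sqrt{t/t'},
\end{equation*}
and $t/t'\leq2^{\theta-2}\leq\theta/2$.
\end{proof}

We now estimate $\partial_kH$. Fix $k$ and list the $\ell=m-k$ smallest eigenvalues in increasing order, in units of the mean of the others:
\begin{equation}
t_p=\frac{k\lambda_{m+1-p}}{s_k}\in(0,1),\quad 1\leq p\leq\ell,\qquad X=\sum_{p=1}^\ell(1-t_p)=m-\frac k{s_k}.
\end{equation}
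Then $\partial_kY=s_kX$ and $m-X\geq1$. Since the $t_p$ increase,
\begin{equation}\label{eq:X2}
X^2\geq\sum_{p=1}^\ell(2p-1)(1-t_p)^2.
\end{equation}
By Lemma~\ref{l:scalar}, $\kappa((\lambda_j/\lambda_i)^{\theta/2})$ is convex in $\lambda_i$ for $\lambda_i>\lambda_j$. Jensen's inequality over $i\leq k$ gives $\partial_kH\geq(m+\alpha)s_kX-kX-k\sum_p\chi_\theta(t_p)$, that is,
\begin{equation}\label{eq:dH}
\frac{\partial_kH}{s_k}\geq\alpha X+X^2-(m-X)\sum_{p=1}^\ell\chi_\theta(t_p).
\end{equation}

\begin{remark}
Equality holds in~(\ref{eq:dH}) in the limit $\bm\lambda\propto(1,\dots,1,t)$ with $k=m-1$. If $\theta>1$, then $\chi_\theta(t)>0$ for small $t$. So for fixed $\alpha$ and large $m$ the function $H$ is not gap-increasing, and Theorem~\ref{t:corr} does not apply to it. The offending spectra have a few small eigenvalues, but far fewer than a typical spectrum has.
\end{remark}

The correction to $H$ counts small eigenvalues at every scale $0<\eta<0.3$. Let $r(\eta)=\#\{i:m\lambda_i\leq\eta\}$, and define
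\begin{gather}
N(\eta)=m\min\big(1.3\,\eta,\;0.16\sqrt{\theta\eta/2}\big),\qquad \Omega_r(\eta)=0.8\,r\Big(N(\eta)-\frac\alpha2-r\Big)_+,\\
\Psi=\int_0^{0.3}\Omega_{r(\eta)}(\eta)\frac{\dd\eta}{\eta}.
\end{gather}
The function $\Psi$ is bounded and non-negative, and $N$ is increasing with $N(\eta)<0.09m$.

\begin{lemma}\label{l:repair}
The function $H+\Psi-Y/100$ is gap-increasing.
\end{lemma}

\begin{proof}
Put $\omega_p=\Omega_p-\Omega_{p-1}$ and $M=N-\alpha/2$. Considering separately $M\geq p$, $p-1<M<p$ and $M\leq p-1$, we find
\begin{equation}\label{eq:omega}
0.8\max\big(M-(2p-1),\,-(p-1)\big)\leq\omega_p\leq0.8\big(M-(2p-1)\big)_+,
\end{equation}
and $\omega_p=0$ in the last case.

With $z_p=m\lambda_{m+1-p}$ we have $\Psi=\sum_{p:\,z_p<0.3}\int_{z_p}^{0.3}\omega_p(\eta)\dd\eta/\eta$. So $\Psi$ is locally Lipschitz, and almost everywhere
\begin{equation*}
\frac{\partial_k\Psi}{s_k}=\sum_{p\in I}\omega_p(z_p)-\frac{1-s_k}{s_k}\sum_{p>\ell:\,z_p<0.3}\omega_p(z_p),\qquad I=\{p\leq\ell:z_p<0.3\}.
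\end{equation*}
By~(\ref{eq:omega}), the last sum is at most $0.2(0.09m)^2$. If it is positive, then $I=\{1,\dots,\ell\}$ and $\ell<0.09m$, so that $(1-s_k)/s_k=\sum_{p\in I}t_p/k$ with $k>0.91m$. In all cases, therefore,
\begin{equation}\label{eq:dPsi}
\frac{\partial_k\Psi}{s_k}\geq\sum_{p\in I}\big(\omega_p(z_p)-0.002\,mt_p\big).
\end{equation}
It remains to show that the right-hand sides of~(\ref{eq:dH}) and~(\ref{eq:dPsi}) add up to at least $X/100$. Note that $z_p=t_p\,m/(m-X)\geq t_p$.

Suppose first that $X>m/6$. By~(\ref{eq:c1}) and~(\ref{eq:omega}),
\begin{gather*}
(m-X)\sum_p\chi_\theta(t_p)\leq\frac{mX}{12}\leq\frac{X^2}2,\qquad 0.002\,m\sum_{p\in I}t_p\leq0.002\,mX\leq0.012X^2,\\
\sum_{p\in I}\omega_p(z_p)\geq-0.8(0.09m)^2\geq-0.234X^2.
\end{gather*}
The total is at least $X^2/4\geq X/12$.

Suppose now that $X\leq m/6$, so that $z_p\leq1.2\,t_p$. By~(\ref{eq:X2}), it is enough to prove for each $p\leq\ell$, with $t=t_p$, that
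\begin{equation}\label{eq:each}
\alpha(1-t)+(2p-1)(1-t)^2-(m-X)\chi_\theta(t)+\one_{p\in I}\big(\omega_p(z_p)-0.002\,mt\big)\geq\frac{1-t}{100}.
\end{equation}
If $p\notin I$, then $t\geq1/4$. By~(\ref{eq:c2}), the left-hand side is at least $(1-t)^2+0.02\,t(1-t)\geq0.02(1-t)$.

If $p\in I$, then $t<0.3$. We combine the two lower bounds in~(\ref{eq:omega}) with weights $q(t)/0.8$ and $1-q(t)/0.8$. Using $p-1\leq(2p-1)/2$ and $z_p\geq t$, we obtain
\begin{equation*}
\omega_p(z_p)\geq q(t)M(t)-\frac{0.8+q(t)}{2}(2p-1)\geq q(t)N(t)-0.4\,\alpha-0.98(2p-1)(1-t)^2.
\end{equation*}
Since $1-t>0.7$, this reduces~(\ref{eq:each}) to
\begin{equation*}
q(t)N(t)\geq m\big(\chi_\theta(t)_++0.002\,t\big).
\end{equation*}
If $N(t)=1.3\,mt$, then $t<0.02$ and $q(t)N(t)=1.04\,mt$, so this follows from~(\ref{eq:c1}). Otherwise it follows from~(\ref{eq:c3}), because $0.003\sqrt{t/2}\geq0.002\,t$.
\end{proof}

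To bound the cost of the correction we use the unconstrained ensemble $\bm x=R\bm\lambda$, where $R$ is independent of $\bm\lambda$ and has the gamma density $R^{d-1}e^{-R}/\Gamma(d)$. The density of $\bm x$ is~(\ref{eq:QI}) with the delta function replaced by $\prod_ie^{-x_i}$~\cite[Sec.~3.1]{WW}.

\begin{lemma}\label{l:hole}
For every integer $0\leq r<m$ and every $h>0$,
\begin{equation}
\PP(x_{m-r}>h)\leq\exp\Big((5\ln5)\Big(r+\frac\alpha2\Big)^2-\frac35(m-r)h\Big).
\end{equation}
\end{lemma}

\begin{proof}
Denote the probability by $Q(h)$. Let $v(x)=x/h$ for $x\leq h$ and $v(x)=\frac34+\frac{h}{4x}$ for $x\geq h$. The function $w(x)=v(x)/x$ is non-increasing. Write $v_i=v(x_i)$ and $w_i=w(x_i)$. The divergence of the vector field $\sum_iv_i\,\partial/\partial x_i$ with respect to the law of $\bm x$ is
\begin{equation*}
\mathcal D=\sum_i\big(x_iw'(x_i)+(a+1)w_i-v_i\big)+\sum_{i<j}\Big(\frac\theta2(w_i+w_j)-(w_j-w_i)\phi(u_{ij})\Big).
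\end{equation*}
The field has no flux at collisions, at $x_m=0$ or at infinity, and $v(h)=1$. The divergence theorem therefore gives $Q'(h)=\EE[\mathcal D\,\one_{x_{m-r}>h}]$ for almost every $h$.

Since $\theta\leq2$, we have $\phi(u)\geq\frac\theta2\coth(u/2)$ and $xw'\leq\frac\theta2xw'$. Together with $a+1=\theta(\alpha+1)/2$, this yields
\begin{equation*}
\mathcal D\leq\frac\theta2\bigg(\sum_{i,j=1}^m\frac{v_i-v_j}{x_i-x_j}+\alpha\sum_iw_i\bigg)-\sum_iv_i,
\end{equation*}
where the diagonal terms are $v'(x_i)$. The difference quotient equals $1/h$ if both points are below $h$, and $-h/(4x_ix_j)$ if both are above $h$. If $x_j\leq h<x_i$, it is at most $w_i\leq1/x_i$.

On the event $x_{m-r}>h$ at most $r$ points lie below $h$. With $T=\sum_{x_i>h}h/x_i$, the bracket is then at most
\begin{equation*}
\frac1h\Big(r^2+\alpha r+(2r+\alpha)T-\frac{T^2}4\Big)\leq\frac5h\Big(r+\frac\alpha2\Big)^2.
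\end{equation*}
Hence
\begin{equation*}
Q'(h)\leq\Big(\frac5h\Big(r+\frac\alpha2\Big)^2-\frac34(m-r)\Big)Q(h).
\end{equation*}
Integrating from $h/5$ to $h$ proves the lemma.
\end{proof}

We can now prove Theorem~\ref{t:der}.
\begin{proof}
Write $V=\PP(U)(1-\PP(U))$. Theorem~\ref{t:corr} and Lemmas~\ref{l:iso} and~\ref{l:repair} give
\begin{equation*}
\Cov(H,\one_U)\geq\frac{0.004}{d}V-\Cov(\Psi,\one_U).
\end{equation*}
Since $\Psi\geq0$, we have $\Cov(\Psi,\one_U)\leq(1-\PP(U))\,\EE[\Psi\one_U]$. By~(\ref{eq:H}), it thus suffices to show that
\begin{equation}\label{eq:goal}
\EE[\Psi\one_U]\leq\frac{0.0024}{d}\,\PP(U).
\end{equation}

A scale $\eta$ contributes to $\Psi$ only if $r:=\lfloor N(\eta)-\alpha/2\rfloor\geq1$. If there is no such scale, then $\Psi=0$. Otherwise $N<0.09m$ forces $m\geq12$ and $\alpha<0.18m$, so that $72\leq d\leq1.2m^2$. Fix such a scale and put $\tau=\theta m^2\eta/2$. The definition of $N$ and the bound $N(\eta)\geq1$ give
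\begin{equation*}
r+\frac\alpha2\leq0.16\sqrt\tau,\qquad r<0.09m,\qquad\tau\geq\tau_0:=\max\Big(39,\frac m{2.6}\Big).
\end{equation*}

Consider the event $B=\{m\lambda_{m-r}\geq\eta\,s_{m-r}\}$, which contains $\{r(\eta)\leq r\}$. Then
\begin{equation*}
\Omega_{r(\eta)}(\eta)\leq0.2N(\eta)^2\one_B\leq0.00512\,\tau\,\one_B.
\end{equation*}
The ratio $s_{m-r}/\lambda_{m-r}$ is gap-increasing, and hence so is $-\one_B$. A second use of Theorem~\ref{t:corr} gives
\begin{equation*}
\PP(U\cap B)\leq\PP(U)\,\PP(B).
\end{equation*}

On $B$, the inequality $s_{m-r}\geq1-r\lambda_{m-r}$ implies $\lambda_{m-r}\geq\eta/(1.027m)$. The median of $R$ exceeds $d-1/3$~\cite{CR86}. So, independently of $B$, we have $R\geq\frac{71}{72}\theta m^2/2$ with probability at least $1/2$. When both events occur, $x_{m-r}>0.96\,\tau/m$. By Lemma~\ref{l:hole},
\begin{equation*}
\PP(B)\leq2\exp\Big(\big(0.128\ln5-0.6\cdot0.91\cdot0.96\big)\tau\Big)\leq2e^{-0.31\tau}.
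\end{equation*}
Integrating over the scales, with $\dd\eta/\eta=\dd\tau/\tau$, we arrive at
\begin{equation*}
\EE[\Psi\one_U]\leq\PP(U)\int_{\tau_0}^\infty0.01024\,e^{-0.31\tau}\dd\tau\leq0.034\,e^{-0.31\tau_0}\,\PP(U).
\end{equation*}
Finally, $m\leq2.6\tau_0$ and $\tau^2e^{-0.31\tau}$ decreases for $\tau\geq39$. Therefore
\begin{equation*}
d\,e^{-0.31\tau_0}\leq1.2\,(2.6\cdot39)^2e^{-12.09}<0.07.
\end{equation*}
This proves~(\ref{eq:goal}), and with it Theorem~\ref{t:der}.
\end{proof}

\section{Applications to Quantum Information Theory}\label{sec:app}
We first order the interpolating ensembles and their entropies. We then treat unequal subsystem dimensions and the other monotone metrics, and show why $\alpha$ cannot be replaced by $a$.

\subsection{State conversion and entanglement entropies}
\begin{theorem}\label{t:main}
If $2\leq m\leq m'$, $1\leq\theta\leq\theta'\leq2$ and $0\leq\alpha\leq\alpha'$, then
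\begin{equation}
\PP_{m',\theta',\alpha'}\longrightarrow\PP_{m,\theta,\alpha}.
\end{equation}
Moreover, $\PP_{m+1,\theta,\alpha}\longrightarrow\PP_{m,\theta,\alpha+2}$.
\end{theorem}

Two special cases deserve mention ahead of the proof.
\begin{remark}
For $\alpha=0$, that is $a=\theta/2-1$, the interpolating ensembles form a continuous chain of LOCC conversions. It starts from the Haar-distributed state on $\mathcal H_m\otimes\mathcal H_m$ and ends at the Bures-Hall state.
\end{remark}
\begin{remark}
For $\theta=2$ the last assertion reads $\PP^{\rm HS}_{m+1,n}\longrightarrow\PP^{\rm HS}_{m,n+1}$, where $n\geq m+1$. A Haar-distributed state can thus pass a dimension from its smaller to its larger subsystem by LOCC and remain Haar-distributed.
\end{remark}

\begin{proof}
By transitivity we may change one parameter at a time. Monotonicity in $\theta$ follows from Theorem~\ref{t:der} and Strassen's theorem. Increasing $\alpha$ multiplies the density by a constant times $e^{-cY}$ with $c>0$, so monotonicity in $\alpha$ follows from Corollary~\ref{c:tilt}.

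The same corollary shows that $\PP_{m+1,\theta,\alpha}$ converts into its conditional law given the upper set $\{\lambda_{m+1}\leq\epsilon\}$. At $\lambda_{m+1}=0$, the pair factors of~(\ref{eq:QI}) that involve $\lambda_{m+1}$ equal $\prod_{i\leq m}\lambda_i^\theta$. By dominated convergence, the conditional law therefore tends weakly, as $\epsilon\to0$, to the ensemble of size $m$ with exponent $a+\theta$. This ensemble is $\PP_{m,\theta,\alpha+2}$, which proves the last assertion. Lowering $\alpha+2$ to $\alpha$ gives monotonicity in $m$.
\end{proof}

\begin{corollary}\label{c:ent}
Fix $m\geq2$ and $\alpha\geq0$, and let $\theta$ increase from $1$ to $2$.
\begin{enumerate}
\item[(i)] Every Schur-concave function $S(\bm\lambda)$ is stochastically non-decreasing. If $S$ is bounded and not almost everywhere constant, its average is strictly increasing.
\item[(ii)] Let $\rho$ be the density matrix with spectrum $\bm\lambda$ and independent Haar-distributed eigenvectors. For every continuous concave function $\varphi$ on density matrices, $\EE[\varphi(\rho)]$ is non-decreasing.
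\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Theorem~\ref{t:der} to the upper sets $\{S\leq c\}$ and integrate over $c$. For (ii), the average of $\varphi(\rho)$ over the eigenvectors is a symmetric concave function of the eigenvalues, and is therefore Schur-concave.
\end{proof}

Part (i) covers all R\'enyi and Tsallis entropies of positive order. In particular, the finite sums of~\cite{WW} for the average von Neumann entropy and the average purity are, respectively, strictly increasing and strictly decreasing in $\theta\in[1,2]$ at fixed $\alpha\geq0$. For $\alpha=0$ and $1<\theta<2$, the known endpoint values give
\begin{equation}
\psi_0\Big(\frac{m^2}2+1\Big)-\psi_0\Big(m+\frac12\Big)<\EE[S_{\rm vN}]<\psi_0(m^2+1)-\psi_0(m)-\frac{m+1}{2m},
\end{equation}
where $\psi_0$ is the digamma function. Part (ii) reaches quantities that are not functions of the spectrum, such as the fidelity with any fixed state.

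\subsection{Other ensembles and other paths}
For $n\geq m$, the straight path in the $(\theta,a)$ plane from $\PP^{\rm BH}_{m,n}$ to $\PP^{\rm HS}_{m,n}$ is $a=n-m-1+\theta/2$. We denote its members by $\mathbb Q_\theta$.

\begin{proposition}\label{p:line}
For all $n\geq m\geq2$ and $1\leq\theta\leq2$, one has $\mathbb Q_\theta\longrightarrow\PP^{\rm BH}_{m,n}$. In particular,
\begin{equation}
\PP^{\rm HS}_{m,n}\longrightarrow\PP^{\rm BH}_{m,n}.
\end{equation}
If $n=m$ or $m\leq20$, then $\mathbb Q_{\theta'}\longrightarrow\mathbb Q_\theta$ for all $1\leq\theta\leq\theta'\leq2$.
\end{proposition}

\begin{proof}
The density of $\mathbb Q_\theta$ with respect to $\mathbb Q_1$ is proportional to
\begin{equation*}
\prod_{i,j=1}^m\bigg(\int_0^1\big(\xi\lambda_i+(1-\xi)\lambda_j\big)^{\theta-1}\dd\xi\bigg)^{1/2}.
\end{equation*}
Each integral is concave in $\bm\lambda$. So the product is symmetric and log-concave, hence Schur-concave, and Corollary~\ref{c:tilt} applies.

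For $n=m$ the last assertion is part of Theorem~\ref{t:main}. In general $d/m=n-m+\theta m/2$ along the path, so the derivative formula~(\ref{eq:H}) holds with $H-\alpha Y$ in place of $H$. By~(\ref{eq:X2}) and~(\ref{eq:dH}), this function is gap-increasing if $m\chi_2(t)\leq(1-t)^2$ for all $t$. Let $m\leq20$. For $t\leq1/36$ and for $t\geq1/4$, the condition is immediate from~(\ref{eq:chi2}) and~(\ref{eq:c2}). In between, with $y=\sqrt t$, it follows from
\begin{equation*}
(1-y^2)^2-20y^2(1-2y)\geq1-22y^2+40y^3>0.
\end{equation*}
The last inequality is checked at the minimum point $y=11/30$. Theorem~\ref{t:corr} completes the proof.
\end{proof}

By Petz's classification~\cite{Petz96}, the monotone Riemannian metrics on density matrices correspond to operator monotone functions $F$ on $(0,\infty)$ with $F(1)=1$ and $F(t)=tF(1/t)$. The volume measure of such a metric has the eigenvalue density~\cite{BZ17}
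\begin{equation}\label{eq:Petz}
f_F(\bm\lambda)\propto\delta\Big(1-\sum_i\lambda_i\Big)\prod_{i<j}\frac{(\lambda_i-\lambda_j)^2}{\lambda_iF(\lambda_j/\lambda_i)}\prod_i\lambda_i^{a},\qquad a=-\frac12.
\end{equation}
The Bures metric has $F(t)=(1+t)/2$, and the Bogoliubov-Kubo-Mori metric has $F(t)=(t-1)/\ln t$.

\begin{proposition}\label{p:Petz}
Let $\PP_F$ be the law~(\ref{eq:Petz}) of a monotone metric of finite volume. Then $\PP^{\rm BH}_{m,m}\longrightarrow\PP_F$. The same holds with any common exponent $a>-1$ in the two densities, provided that~(\ref{eq:Petz}) is normalizable.
\end{proposition}

\begin{proof}
The density of $\PP_F$ with respect to the Bures-Hall law is proportional to $\prod_{i<j}(1+t_{ij})/F(t_{ij})$, where $t_{ij}=e^{-u_{ij}}$. The function $F$ is concave, and its symmetry gives $F'(1)=1/2$. Hence $(1+t)F'(t)-F(t)$ is non-increasing and vanishes at $t=1$, so $F(t)/(1+t)$ is non-decreasing on $(0,1)$. The density is therefore gap-increasing, and Corollary~\ref{c:tilt} applies.
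\end{proof}

The ordering of the Hilbert-Schmidt, Bures and Bogoliubov-Kubo-Mori measures by average entropy~\cite{SK19,Miller,SW26} is thus a consequence of an ordering by LOCC, valid in every dimension.

The plots in~\cite{WW} vary $\theta$ with $a$ held fixed. The last proposition shows that the trend seen there is not a general law.

\begin{proposition}\label{p:fixed}
Let $\PP^a_\theta$ denote the ensemble~(\ref{eq:QI}) with exponent $a$.
\begin{enumerate}
\item[(i)] For $m=2$ and every $a>-1$, the average purity is not monotone in $\theta\in[1,2]$.
\item[(ii)] For every $m\geq2$ there is a $\theta\in(1,2)$ such that $\PP^a_2\longrightarrow\PP^a_\theta$ fails for all sufficiently large $a$.
\end{enumerate}
\end{proposition}

\begin{proof}
The density of $\PP^a_\theta$ with respect to $\PP^a_2$ is proportional to
\begin{equation*}
J(\bm\lambda)=\prod_{i<j}\frac{\lambda_i^\theta-\lambda_j^\theta}{\lambda_i^2-\lambda_j^2}.
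\end{equation*}
For $m=2$, this is the average of $\theta x^{\theta-1}$ over the interval $[\lambda_2,\lambda_1]$, whose center is $1/2$. It is constant for $\theta=1,2$ and strictly decreasing in $\lambda_1$ for $1<\theta<2$. So the average purity takes the same value at both endpoints and a smaller one in between. This proves (i).

For (ii), let $U=\{\lambda_m\leq\epsilon\}$ with $0<\epsilon<1/m$. The product $\prod_i\lambda_i$ has its unique maximum on $\Lambda$ at $\bm\lambda^0=(1/m,\dots,1/m)$, and on $U$ at $\bm\lambda^*=\big(\frac{1-\epsilon}{m-1},\dots,\frac{1-\epsilon}{m-1},\epsilon\big)$. By Laplace's method,
\begin{equation*}
\lim_{a\to\infty}\frac{\PP^a_\theta(U)}{\PP^a_2(U)}=\frac{J(\bm\lambda^*)}{J(\bm\lambda^0)},\qquad\lim_{\epsilon\to0}\frac{J(\bm\lambda^*)}{J(\bm\lambda^0)}=\bigg(\frac2\theta\Big(1-\frac1m\Big)^{m(2-\theta)/2}\bigg)^{m-1}.
\end{equation*}
Since $(1-1/m)^m<1/e$, the last expression is less than $1$ for $\theta$ slightly below $2$. For such $\theta$, small $\epsilon$ and all large $a$, we then have $\PP^a_2(U)>\PP^a_\theta(U)$.
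\end{proof}

\begin{remark}
Some upper bound on $\theta$ is also necessary in Theorem~\ref{t:main}. As $\theta\to\infty$ at fixed $\alpha$, the spectrum concentrates at the non-uniform vector $\lambda_i\propto m-i+(\alpha+1)/2$. The probability that the purity lies within a small fixed distance of $1/m$ then tends to zero, whereas monotonicity would make it non-decreasing.
\end{remark}

\section{Conclusions}
We have shown that for $1\leq\theta\leq2$ and $\alpha\geq0$ the quantum interpolating ensemble is ordered by LOCC conversion in each of $m$, $\theta$ and $\alpha$. For equal subsystem dimensions, every Schur-concave entropy therefore moves monotonically, in distribution, from the Bures-Hall ensemble to the Hilbert-Schmidt ensemble. The underlying correlation inequality holds for all $\theta\geq1$ and $a>-1$. It also orders the two classical ensembles in all dimensions and identifies the Bures measure as extremal among monotone metrics of finite volume. Two questions remain open: whether the path of Proposition~\ref{p:line} is monotone when $n>m>20$, and whether the correlation inequality persists for $0<\theta<1$, where the argument for~(\ref{eq:coop}) no longer applies.

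\end{document}
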